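# Knowledge and Time in First-Order Logics for Multi-Agent Systems: How Many Free Variables Does Completeness Allow?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study first-order temporal-epistemic logic on quantified interpreted systems, without equality, function symbols or common knowledge. Belardinelli and Lomuscio (2012) stated completeness theorems for its monodic fragment. We show that under perfect recall or no learning this fragment is $\Pi^1_1$-complete, so that eight of their nine cases fail. We then bound separately the number of free variables under epistemic and under temporal operators. We determine which of the resulting fragments are recursively axiomatisable, and we prove complete calculi for the maximal ones. In the ninth case this removes every restriction on the knowledge operators. The classification covers any number of agents and all combinations of perfect recall, no learning, synchronicity and a unique initial state, with one exception. Asynchronous systems with no learning and a unique initial state are classified only for a single agent with perfect recall.

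## 1. Introduction

Logics of knowledge and time are a standard means of specifying multi-agent systems (Fagin, Halpern, Moses, & Vardi, 1995). Specifications that mention unboundedly many messages or resources also need quantifiers. Full first-order temporal logic has no recursive axiomatisation, so completeness can only be sought for fragments. The usual choice is the *monodic* fragment, in which a modal operator has at most one free variable in its scope.

This restriction treats knowledge and time alike. We show that it is stronger than necessary when the two are independent, and too weak when they interact.

### 1.1 State of the Art

Halpern, van der Meyden, and Vardi (2004) axiomatised the propositional logics of knowledge and time under perfect recall, no learning, synchronicity and a unique initial state. Hodkinson, Wolter, and Zakharyaschev (2000) introduced monodic temporal logic and its quasimodels. They also showed that two free variables under temporal operators destroy axiomatisability. The monodic fragment was axiomatised by Wolter and Zakharyaschev (2002) for time and by Sturm, Wolter, and Zakharyaschev (2000) for knowledge. Belardinelli and Lomuscio (2011) treated the combination without interaction. Recently, Kontchakov, Shkatov, and Wolter (2026) proved that completeness transfers to fusions of equality-free one-variable modal logics.

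The closest work is that of Belardinelli and Lomuscio (2012). Their Theorem 2 asserts that the propositional axiomatisations lift to the monodic fragment for nine groups of classes, eight of which involve perfect recall or no learning. We know of no later correction or strengthening of it.

Related three-dimensional logics are known to behave badly (Gabbay, Kurucz, Wolter, & Zakharyaschev, 2003). In particular, one-variable first-order CTL\* is undecidable (Hodkinson, Wolter, & Zakharyaschev, 2002). Decidable fragments of branching-time logic arise when some operators are confined to sentences (Bauer, Hodkinson, Wolter, & Zakharyaschev, 2004), and we borrow this idea.

### 1.2 The Present Contribution

Let $\mathcal L_m(a,b)$ be the $m$-agent fragment with at most $a$ free variables under epistemic operators and at most $b$ under temporal operators. The monodic fragment is $\mathcal L_m(1,1)$. Apart from the exceptional classes named in the abstract, we obtain the following classification.

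| Systems | Maximal axiomatisable fragments $\mathcal L_m(a,b)$ |
|---|---|
| neither perfect recall nor no learning is assumed | $\mathcal L_m(\omega,1)$ |
| at least one is assumed; synchronous or $m=1$ | $\mathcal L_m(0,1)$ and $\mathcal L_m(\omega,0)$ |
| at least one is assumed; asynchronous and $m\ge2$ | $\mathcal L_m(0,1)$ |

Each fragment in the table is axiomatised by the propositional postulates, classical quantification theory and the Barcan formulas. Every fragment $\mathcal L_m(a,b)$ not contained in one of them is $\Pi^1_1$-complete.

#### 1.2.1 Structure of the Paper

Section 2 fixes the languages and their semantics, and Section 3 states the results. Section 4 builds quasimodels, which Section 5 turns into models. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. First-Order Temporal-Epistemic Logics

We use the language and semantics of Belardinelli and Lomuscio (2012).

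### 2.1 Languages

The terms of $\mathcal L_m$ are variables and constants. Its formulas are given by
$$\phi::=P(\vec t\,)\mid\neg\phi\mid\phi\to\phi\mid\forall x\phi\mid\bigcirc\phi\mid\phi\,\mathcal U\phi\mid K_i\phi\qquad(1\le i\le m).$$
We write $\bar K_i\phi=\neg K_i\neg\phi$, $E\phi=\bigwedge_iK_i\phi$, $F\phi=\top\mathcal U\phi$ and $G\phi=\neg F\neg\phi$. The *depth* of a formula is its nesting depth of epistemic operators.

### 2.2 Quantified Interpreted Systems

A global state consists of an environment state and a local state for each agent. A *run* maps $\mathbb N$ to global states. A *quantified interpreted system* (QIS) has a non-empty set of runs and a non-empty domain $D$, and it assigns a first-order structure on $D$ to each global state. Constants are rigid.

A *point* is a pair $z=(r,n)$ of a run and a time, and $z^+=(r,n+1)$. We write $z\sim_iz'$ if agent $i$ has the same local state at both points. Quantifiers range over $D$. Under a fixed assignment:

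- $\bigcirc\phi$ holds at $z$ if $\phi$ holds at $z^+$;
- $\phi\,\mathcal U\psi$ holds at $(r,n)$ if $\psi$ holds at some $(r,n')$ with $n'\ge n$, and $\phi$ holds at $(r,k)$ whenever $n\le k<n'$;
- $K_i\phi$ holds at $z$ if $\phi$ holds at all $z'\sim_iz$.

A *segment* is a sequence of consecutive points of a run. Its *$i$-trace* is the sequence of their $\sim_i$-classes, with consecutive repetitions deleted.

**Definition 1.** A system has the following properties if the stated conditions hold for every agent $i$.

- *pr* (perfect recall): if $z\sim_iz'$, the segments from time 0 to $z$ and to $z'$ have the same $i$-trace.
- *nl* (no learning): if $z\sim_iz'$, the infinite segments starting at $z$ and $z'$ have the same $i$-trace.
- *sync* (synchronicity): $(r,n)\sim_i(r',n')$ implies $n=n'$.
- *uis* (unique initial state): all runs start in the same global state.

The first two conditions are equivalent to the stepwise ones used by Belardinelli and Lomuscio (Halpern et al., 2004, Lemmas 2.2 and 2.3). They have the following immediate consequence.

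**(S)** Let $z\sim_iz'$. Under *nl*, every finite segment starting at $z$ has the $i$-trace of some finite segment starting at $z'$. Under *pr*, the same holds for segments ending at $z$ and $z'$. Under *sync*, the two segments have equal length.

For $X\subseteq\{pr,nl,sync,uis\}$, let $\mathcal{QIS}^X_m$ be the class of $m$-agent systems with the properties in $X$.

**Definition 2.** The pair $(m,X)$ is *regular* unless $X=\{nl,uis\}$, or $X=\{nl,pr,uis\}$ and $m\ge2$.

For the excluded pairs with $m\ge2$, even the propositional validities are not recursively enumerable (see Halpern et al., 2004, Table 1).

### 2.3 The Fragments

**Definition 3.** For $a,b\in\mathbb N\cup\{\omega\}$, the fragment $\mathcal L_m(a,b)$ consists of the formulas in which every subformula $K_i\psi$ has at most $a$ free variables, and every subformula $\bigcirc\psi$ or $\psi\,\mathcal U\chi$ has at most $b$.

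For example, $G\forall x\forall y(\mathit{Sent}(x,y)\to K_1\mathit{Sent}(x,y))$ lies in $\mathcal L_m(\omega,0)$ and is not monodic. The formula $K_1\forall x(\mathit{Request}(x)\to F\mathit{Served}(x))$ lies in $\mathcal L_m(0,1)$.

## 3. Axiomatisations

**Definition 4.** The system $\mathrm{QKT}^X_m(a,b)$ has the following postulates, restricted to formulas of $\mathcal L_m(a,b)$.

| | |
|---|---|
| Classical | a standard Hilbert system for first-order logic |
| BF | $\forall x\bigcirc\phi\to\bigcirc\forall x\phi$ and $\forall xK_i\phi\to K_i\forall x\phi$ |
| Epistemic | the S5 axioms and necessitation for each $K_i$ |
| Temporal | axiom K and necessitation for $\bigcirc$ |
| T1 | $\bigcirc\neg\phi\leftrightarrow\neg\bigcirc\phi$ |
| T2 | $\phi\,\mathcal U\psi\leftrightarrow\psi\vee(\phi\wedge\bigcirc(\phi\,\mathcal U\psi))$ |
| T3 | from $\chi\to\neg\psi\wedge\bigcirc\chi$ infer $\chi\to\neg(\phi\,\mathcal U\psi)$ |

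It also has the following interaction axioms, depending on $X$.

| | Axiom | Included when |
|---|---|---|
| KT1 | $K_i\phi\wedge\bigcirc(K_i\psi\wedge\neg K_i\chi)\to\bar K_i((K_i\phi)\,\mathcal U((K_i\psi)\,\mathcal U\neg\chi))$ | $pr\in X$, $sync\notin X$ |
| KT2 | $K_i\bigcirc\phi\to\bigcirc K_i\phi$ | $pr,sync\in X$, or $nl,sync,uis\in X$ |
| KT3 | $(K_i\phi)\,\mathcal UK_i\psi\to K_i((K_i\phi)\,\mathcal UK_i\psi)$ | $nl\in X$, $sync\notin X$ |
| KT4 | $\bigcirc K_i\phi\to K_i\bigcirc\phi$ | $nl,sync\in X$ |
| KT5 | $K_i\phi\leftrightarrow K_j\phi$ | $nl,sync,uis\in X$ |

The numbering is that of Belardinelli and Lomuscio. The assignment of axioms to classes is that of Halpern et al. We rely on two known completeness theorems.

**Fact A** (Halpern et al., 2004, Theorems 3.1 and 3.4–3.9). *For $X\subseteq\{pr,nl,sync\}$, the propositional part of this system is sound and complete for propositional interpreted systems with the properties $X$.*

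**Fact B** (see Hughes & Cresswell, 1996; for several agents, Belardinelli & Lomuscio, 2009). *Quantified $\mathrm{S5}_m$ with the Barcan formula is complete for constant-domain Kripke structures with $m$ equivalence relations and rigid constants.*

By compactness and the Löwenheim–Skolem theorem, every consistent set of sentences of quantified $\mathrm{S5}_m$ therefore has a countable model.

**Theorem 1** (Soundness). *$\mathrm{QKT}^X_m(a,b)$ is sound for $\mathcal{QIS}^X_m$.*

**Proof.** Under a fixed assignment, an instance of a propositional scheme is evaluated as in a propositional system, so Fact A applies. The quantifier postulates are sound for constant domains. If $nl,sync,uis\in X$, induction on time shows that each $\sim_i$ relates exactly the points with equal times. This validates KT2 and KT5. $\square$

The next two theorems are our main results.

**Theorem 2** (Completeness). *Let $(m,X)$ be regular. The system $\mathrm{QKT}^X_m(a,b)$ proves every formula of $\mathcal L_m(a,b)$ valid on $\mathcal{QIS}^X_m$ in each of these cases:*

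1. *$(a,b)=(\omega,1)$ and $pr,nl\notin X$;*
2. *$(a,b)=(0,1)$;*
3. *$(a,b)=(\omega,0)$, and $sync\in X$ or $m=1$.*

**Theorem 3** (Non-axiomatisability). *The set of formulas of $\mathcal L_m(a,b)$ valid on $\mathcal{QIS}^X_m$ is $\Pi^1_1$-complete in each of these cases:*

1. *$b\ge2$;*
2. *$X$ contains pr or nl, and $a,b\ge1$;*
3. *$(m,X)$ is regular, $X$ contains pr or nl, $sync\notin X$, $m\ge2$ and $a\ge1$.*

*In cases 2 and 3, one variable and predicates of arity at most one suffice.*

Case 1 is due to Hodkinson et al. (2000). For regular $(m,X)$, every fragment $\mathcal L_m(a,b)$ either falls under Theorem 3 or is contained in a fragment from Theorem 2. This gives the table of Section 1.2.

### 3.1 Kripke Models

A *Kripke model* consists of a non-empty set $R$ of runs, equivalence relations $\sim_i$ on $R\times\mathbb N$, and a first-order structure at each point. The domain is constant and constants are rigid. Truth, *pr*, *nl* and *sync* are defined as before. For Kripke models, *uis* means that all initial points are $\sim_i$-related for every $i$.

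**Lemma 1.** *A formula is satisfiable in $\mathcal{QIS}^X_m$ iff it is satisfiable in a Kripke model with the properties $X$. If $nl\notin X$, it is then also satisfiable in $\mathcal{QIS}^{X\cup\{uis\}}_m$.*

**Proof.** A QIS is a Kripke model. Conversely, use each point as its own environment state and its $\sim_i$-class as the local state of $i$. To obtain *uis*, prefix all runs with one global state whose components are new. Truth at the old points is unchanged, and *pr* and *sync* are preserved. So is *nl*, provided that the old initial points were all $\sim_i$-related for every $i$. $\square$

Universal closure preserves the fragments. To prove completeness it is therefore enough to satisfy every consistent sentence in a Kripke model.

**Lemma 2.** *It suffices to prove Theorem 2 when $uis\notin X$.*

**Proof.** Let $uis\in X$. If $nl\notin X$, use Lemma 1.

Suppose $m=1$ and $nl,pr\in X$. Take a model of the sentence with the properties $X\setminus\{uis\}$. Keep the runs whose initial point is $\sim_1$-related to that of the designated run. By *pr*, their points are closed under $\sim_1$. Hence truth is preserved, and *uis* holds.

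In the remaining case $nl,sync,uis\in X$. By KT5, the sentence is provably equivalent to the one obtained by replacing every $K_i$ with $K_1$. The latter is consistent in the one-agent system for $\{pr,nl,sync\}$. By the preceding case it has a model with all four properties. Give every agent the relation $\sim_1$. $\square$

## 4. The Completeness Proof

Throughout Sections 4 and 5 we fix $X\subseteq\{pr,nl,sync\}$, a pair $(a,b)$ from Theorem 2, and a consistent sentence $\phi\in\mathcal L_m(a,b)$ of depth $d$. Provability and consistency refer to $\mathrm{QKT}^X_m(a,b)$.

Types and state candidates come from Wolter and Zakharyaschev (2002). The sorts, chain formulas and local states below adapt devices of Halpern et al. (2004). The main task is to fulfil the eventualities of each individual while keeping the runs aligned as *pr* and *nl* require.

An *atom* of a finite set $\Phi$ of formulas is a conjunction containing, for each $\psi\in\Phi$, exactly one of $\psi$ and $\neg\psi$. We write $\psi\in u$ if the atom $u$ chooses $\psi$. For atoms $u,u'$ of the same set, $u\Rightarrow u'$ means that $u\wedge\bigcirc u'$ is consistent.

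**Definition 5.** Let $x$ be a variable not occurring in $\phi$. Let $\Gamma$ consist of the subformulas of $\phi$ with at most $b$ free variables, the free variable (if any) being renamed to $x$. A *type* is an atom of $\Gamma$. A *state candidate* is a sentence
$$\alpha=\bigwedge_{t\in T}\exists x\,t\ \wedge\ \forall x\bigvee_{t\in T}t\ \wedge\ \bigwedge_c t^c[x/c],$$
where $T$ is a non-empty set of types, $c$ ranges over the constants of $\phi$, and $t^c\in T$.

By classical logic, distinct candidates are incompatible, their disjunction is provable, and each decides every sentence in $\Gamma$. By T1 and T2, if $t\Rightarrow t'$ then for members of $\Gamma$,
$$\bigcirc\psi\in t\iff\psi\in t',\qquad \psi\,\mathcal U\chi\in t\iff\chi\in t\text{ or }(\psi\in t\text{ and }\psi\,\mathcal U\chi\in t').\tag{1}$$

Let $\bar K_j\Phi=\{\bar K_ju: u\text{ is an atom of }\Phi\}$. Let $\Phi_0$ be the set of state candidates, and put $\Phi_{k+1}=\Phi_k\cup\bigcup_j\bar K_j\Phi_k$. These are finite sets of sentences.

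**Definition 6.** A *sort* is a pair $\sigma=(k,i)$ of a *level* $k\le d$ and an agent $i$. A *$\sigma$-atom* is an atom of $\Phi_k\cup\bar K_i\Phi_k$, and a *$\sigma$-state* is a consistent $\sigma$-atom.

Put $\sigma j=\sigma$ if $j=i$, and $\sigma j=(k-1,j)$ if $j\ne i$ and $k\ge1$. Otherwise $\sigma j$ is undefined. If $\sigma j=(l,j)$, the *$j$-view* of a $\sigma$-atom is its restriction to $\bar K_j\Phi_l$.

Note that $(\sigma j)j=\sigma j$. A state $s$ contains exactly one candidate $\alpha(s)$, whose components we denote by $T(s)$ and $t^c(s)$.

**Lemma 3.** *Let $s$ be a $\sigma$-state with $j$-view $v$.*

*(i) The $\sigma j$-states with $j$-view $v$ are exactly the formulas $s'=u\wedge v$ with $\bar K_ju\in v$. Each satisfies $\vdash v\to\bar K_js'$.*

*(ii) For a sentence $K_j\psi\in\Gamma$, we have $\vdash s\to K_j\psi$ iff $\vdash s'\to\psi$ for all these $s'$.*

**Proof.** (i) If $u\wedge v$ is consistent, then $\bar K_ju\in v$ by axiom T. Conversely, S5 gives $\vdash v\to K_jv$. So $\bar K_ju\in v$ implies $\vdash v\to\bar K_j(u\wedge v)$, and $u\wedge v$ is consistent because $v$ is.

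(ii) Every $s'$ decides $\psi$. If one of them implies $\neg\psi$, then $\vdash s\to\bar K_j\neg\psi$ by (i). If all of them imply $\psi$, use $\vdash v\to K_j\bigvee\{u\wedge v:\bar K_ju\in v\}$. $\square$

**Lemma 4.** *Let $s\Rightarrow s'$ be states. Every type in $T(s)$ has a $\Rightarrow$-successor in $T(s')$, and every type in $T(s')$ has a $\Rightarrow$-predecessor in $T(s)$. Moreover, $t^c(s)\Rightarrow t^c(s')$.*

**Proof.** If $t\in T(s)$ has no successor, then $\vdash t\to\bigcirc\neg s'$, and so $\vdash\exists x\,t\to\bigcirc\neg s'$. If $t'\in T(s')$ has no predecessor, then $\vdash s\to\bigcirc\neg t'$, and so $\vdash s\to\bigcirc\forall x\neg t'$ by BF. If $t^c(s)\wedge\bigcirc t^c(s')$ is refutable, so is its instance with $c$ for $x$. Each conclusion contradicts $s\Rightarrow s'$. $\square$

A *$\sigma$-path* is a non-empty sequence $s_0\Rightarrow s_1\Rightarrow\cdots$ of $\sigma$-states. Its *$j$-record* is its sequence of $j$-views, with consecutive repetitions deleted if $sync\notin X$. We write $p\approx_jp'$ if two paths have the same $j$-record. This relation is preserved when paths are joined at common endpoints.

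The next lemma lets us use the interaction axioms semantically.

**Lemma 5.** *Let $h\in\mathbb N$, and let $\xi$ be a consistent sentence built from state candidates by Boolean and modal operators. Regard the candidates as propositional letters. Then $\xi$ holds at a point $z$ of a propositional model with the properties $X$ such that the following is true. For every sort $\sigma$, the $\sigma$-atoms true along any segment that starts within $h$ epistemic steps of $z$ form a $\sigma$-path.*

**Proof.** Let $\delta$ be the conjunction of all provable sentences $\neg(s\wedge\bigcirc s')$, where $s,s'$ are atoms of the same sort. Then $E^hG\delta$ is provable, so $\xi\wedge E^hG\delta$ is consistent. It remains consistent as a propositional formula, since substituting sentences for letters turns a propositional derivation into one of our system. Apply Fact A. $\square$

In such a model, $\sim_j$-related points satisfy the same $j$-views. Hence the segments matched by (S) carry equal $j$-records.

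**Lemma 6.** *Let $p$ be a finite $\sigma$-path and $s'$ a $\sigma j$-state.*

*(i) If $nl\in X$ and $s'$ has the $j$-view of the first state of $p$, then some finite $\sigma j$-path $p'\approx_jp$ starts with $s'$.*

*(ii) If $pr\in X$ and $s'$ has the $j$-view of the last state of $p$, then some finite $\sigma j$-path $p'\approx_jp$ ends with $s'$.*

**Proof.** It suffices to treat $p=(s_0\Rightarrow s_1)$. Apply Lemma 5 to $s_0\wedge\bigcirc s_1$ with $h=1$. By Lemma 3(i), $s'=u\wedge v$ with $\bar K_ju\in v$. So $s'$ holds at some $z'\sim_jz$ in case (i), and at some $z'\sim_jz^+$ in case (ii). By (S), a segment starting at $z'$, respectively ending at $z'$, has the $j$-trace of $z,z^+$. In both cases its first point is $\sim_j$-related to $z$. Its $\sigma j$-atoms form the required path. $\square$

Under *nl*, a path cannot be extended independently of the paths related to it. We therefore extend several at once.

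**Definition 7.** Fix sorts $\sigma_0,\dots,\sigma_h$ and agents $j_1,\dots,j_h$ with $\sigma_g=\sigma_{g-1}j_g$, where $h=0$ if $nl\notin X$. A *chain* is a tuple $\mathbf s=(s_0,\dots,s_h)$ of states of these sorts in which $s_{g-1}$ and $s_g$ have the same $j_g$-view.

A *move* from $\mathbf s$ to a chain $\mathbf s'$ is a tuple of finite paths $p_g$ from $s_g$ to $s'_g$ such that $p_{g-1}\approx_{j_g}p_g$ and $p_h$ has exactly one step.

**Lemma 7.** *Let $\mathbf s$ be a chain.*

*(i) There is a move from $\mathbf s$.*

*(ii) If $\psi\,\mathcal U\chi\in t\in T(s_h)$, there are chains $\mathbf s=\mathbf s^0,\dots,\mathbf s^n$ linked by moves and types $t=t_0\Rightarrow\dots\Rightarrow t_n$ with $t_k\in T(s^k_h)$ and $\chi\in t_n$.*

*(iii) If $\psi\,\mathcal U\chi\in t^c(s_h)$, then $\chi\in t^c(s'_h)$ for some $\mathbf s'$ reachable from $\mathbf s$ by zero or more moves.*

**Proof.** Define sentences $\gamma_0=s_0$ and $\gamma_g=s_g\wedge\bar K_{j_g}\gamma_{g-1}$, and put $\gamma(\mathbf s)=\gamma_h$. Each $\gamma_g$ is consistent, by induction. Indeed, if $\gamma_g$ were refutable, S5 would give $\vdash\bar K_{j_g}s_g\to\neg\gamma_{g-1}$. But $\vdash\gamma_{g-1}\to\bar K_{j_g}s_g$ by Lemma 3(i), so $\gamma_{g-1}$ would be refutable.

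We claim that
$$\vdash\gamma(\mathbf s)\to\bigcirc\bigvee\{\gamma(\mathbf s'):\text{there is a move from }\mathbf s\text{ to }\mathbf s'\}.\tag{2}$$
Otherwise, apply Lemma 5 to the negation of this sentence, with the given $h$. We obtain points $z_h=z,z_{h-1},\dots,z_0$ such that $z_g$ satisfies $s_g$ and $z_{g-1}\sim_{j_g}z_g$.

Let $S_h$ be the segment $z,z^+$. For $g=h,\dots,1$, use (S) to choose a finite segment $S_{g-1}$ starting at $z_{g-1}$ with the $j_g$-trace of $S_g$. The $\sigma_g$-atoms along these segments form a move from $\mathbf s$ to some $\mathbf s'$. The last points of $S_{g-1}$ and $S_g$ are $\sim_{j_g}$-related, so $z^+$ satisfies $\gamma(\mathbf s')$. This contradicts the choice of $z$ and proves (2). Part (i) follows, since $\gamma(\mathbf s)$ is consistent.

For (ii), consider the pairs $(\mathbf s',t')$ with $t'\in T(s'_h)$ that are reachable from $(\mathbf s,t)$ by zero or more simultaneous moves and $\Rightarrow$-steps. Let $\theta$ be the disjunction of the corresponding formulas $\gamma(\mathbf s')\wedge t'$. Each $\gamma(\mathbf s'')$ implies $\bigvee T(s''_h)$, and $\vdash t'\to\bigcirc\neg t''$ unless $t'\Rightarrow t''$. So (2) yields $\vdash\theta\to\bigcirc\theta$.

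If no reachable type contains $\chi$, then $\vdash\theta\to\neg\chi$, and T3 gives $\vdash\theta\to\neg(\psi\,\mathcal U\chi)$. Hence $\vdash\gamma(\mathbf s)\to\forall x\neg t$. This is impossible, because $\gamma(\mathbf s)$ is consistent and implies $\exists x\,t$.

For (iii), let $\theta$ be the disjunction of $\gamma(\mathbf s')$ over the reachable chains. Again $\vdash\theta\to\bigcirc\theta$. If (iii) fails, then $\vdash\theta\to\neg\chi[x/c]$. By T3, $\gamma(\mathbf s)$ then implies $\neg(\psi\,\mathcal U\chi)[x/c]$, a contradiction. $\square$

All these derivations stay in the fragment, because the epistemic operators that we have added are applied only to sentences.

A *thread* of an infinite path $s_0,s_1,\dots$ is a sequence $t_0\Rightarrow t_1\Rightarrow\cdots$ with $t_n\in T(s_n)$, such that $\psi\,\mathcal U\chi\in t_n$ implies $\chi\in t_{n'}$ for some $n'\ge n$. The path is *acceptable* if every type of every $T(s_n)$ occurs at position $n$ of some thread, and $(t^c(s_n))_n$ is a thread for each constant $c$ of $\phi$.

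**Definition 8.** Consider a countable rooted tree whose edges are labelled by agents. Each node $\nu$ has a sort $\sigma_\nu$, a starting time $n_\nu$, and an infinite $\sigma_\nu$-path $\nu(n_\nu),\nu(n_\nu+1),\dots$. If $\sigma_\nu j$ is defined, the *local state* $\ell_j(\nu,n)$ consists of:

- the $j$-view of $\nu(n)$;
- the number $n$, if $sync\in X$;
- the $j$-record of the path up to time $n$, if $pr\in X$;
- the $j$-record of the path from time $n$ on, if $nl\in X$.

The tree is a *quasimodel* for a candidate $\alpha$ if the following hold.

- **(Q1)** The root has sort $(d,1)$ and starts at time 0 with a state containing $\alpha$. If $pr\in X$, all nodes start at time 0.
- **(Q2)** Every $j$-child of $\nu$ has sort $\sigma_\nu j$.
- **(Q3)** If a $\sigma_\nu j$-state $s'$ has the $j$-view of $\nu(n)$, then infinitely many $j$-children $\mu$ of $\nu$ have a time $n'$ with $\mu(n')=s'$ and $\ell_j(\mu,n')=\ell_j(\nu,n)$.
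- **(Q4)** Every path is acceptable.

**Lemma 8.** *Every consistent state candidate has a quasimodel.*

**Proof.** We build an increasing sequence of finite trees carrying finite paths. We begin with a root carrying one $(d,1)$-state that contains the candidate.

Each edge from $\nu$ to a $j$-child $\mu$ carries *anchors* $n,n'$ such that $\nu(n)$ and $\mu(n')$ have the same $j$-view. We maintain three invariants:

- under *sync*, $n=n'$;
- under *pr*, the paths up to the anchors are $\approx_j$-related;
- under *nl*, the paths from the anchors to their current ends are $\approx_j$-related.

Each path also carries finitely many *marked* $\Rightarrow$-sequences of types running along its whole length. The sequences $t^c$ are always marked.

To *advance* a node $\nu$ when $nl\notin X$, regard its last state as a chain with $h=0$ and append a move. When $nl\in X$, the last states along the branch from the root to $\nu$ form a chain. Append the paths of a move to the nodes of this branch. Then visit the other nodes, parents first, and use Lemma 6(i) to append to each a path matching the one appended to its parent. The invariants are preserved, and marked sequences are prolonged by Lemma 4.

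There are four kinds of task.

1. *Advance $\nu$.* This is possible by Lemma 7(i).
2. *Add a $j$-child of $\nu$ for $n$ and $s'$ as in (Q3).* Place $s'$ at the child's anchor. Under *pr*, obtain its past, starting at time 0, from Lemma 6(ii). Otherwise let it start at time $n$. Under *nl*, obtain its continuation from Lemma 6(i).
3. *Mark a sequence through a given $t\in T(\nu(n))$.* This is possible by Lemma 4.
4. *Fulfil an occurrence of $\psi\,\mathcal U\chi$ in a marked sequence of $\nu$.* If it is still unfulfilled, it belongs to the last type by (1). Advance $\nu$ along the moves of Lemma 7(ii), prolonging this sequence by the types given there. For a sequence $t^c$, use Lemma 7(iii).

Each stage gives rise to finitely many tasks, and they remain executable at all later stages. Schedule them so that each is executed, those of the first two kinds infinitely often. In the limit all paths are infinite and all marked sequences are threads, so (Q4) holds. The invariants give equal local states at the anchors, so (Q3) holds. $\square$

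A quasimodel determines a *frame* whose runs are its nodes. A point $z=(\nu,n)$ is *active* if $n\ge n_\nu$. It then has the state $s(z)=\nu(n)$, and the sort and level of $\nu$.

A *$j$-cluster* is a connected component of the tree under the $j$-edges. The value $\sigma_\nu j$ is the same throughout a $j$-cluster. For distinct points, put $z\sim_jz'$ iff both are active, their nodes lie in the same $j$-cluster, and $\ell_j(z)$ and $\ell_j(z')$ are defined and equal. Every point is related to itself.

**Lemma 9.** *The frame has the properties $X$.*

**Proof.** Only distinct related points need checking, and *sync* is immediate. Along a path, $\ell_j$ changes at every step if $sync\in X$. Otherwise it changes exactly when the $j$-view does.

Under *pr*, all points are active, and $\ell_j(z)$ determines the sequence of earlier values of $\ell_j$ up to repetitions. These values arise by removing the last entry of the past record repeatedly and adjusting the other components accordingly. Under *nl*, the later values arise in the same way by removing first entries of the future record. Hence related points have the required equal traces. $\square$

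## 5. Dealing with each Fragment

Fix a state candidate $\alpha_0$ consistent with $\phi$. Every type of $\alpha_0$ contains $\phi$. Fix also a countably infinite domain $D$ in which the constants of $\phi$ denote distinct elements.

An *$\alpha$-typing* is a map $\tau$ from $D$ to the types of $\alpha$ that takes each of them infinitely often and sends each $c$ to $t^c$. Any two $\alpha$-typings differ by a permutation of $D$ fixing these constants.

**Lemma 10.** *Let $s_0,s_1,\dots$ be acceptable, and let $\tau_0$ be an $\alpha(s_0)$-typing. There are $\alpha(s_n)$-typings $\tau_n$ for $n\geq 1$ such that $(\tau_n(e))_n$ is a thread for every $e\in D$.*

**Proof.** Choose countably many threads covering all types at all positions. Give each constant its own thread. Give every other $e$ a chosen thread starting with $\tau_0(e)$, using each chosen thread infinitely often. $\square$

For each temporal formula in $\Gamma$, introduce a new predicate, its *surrogate*, of arity 0 or 1 according to its free variables. For a subformula $\psi$ of $\phi$, obtain $\overline\psi$ by replacing the outermost temporal subformulas with their surrogates. If $a=0$, replace epistemic subformulas in the same way. The translation extends to types, candidates and states through their construction.

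A structure or world *realises* $\tau$ if every $e\in D$ satisfies $\overline{\tau(e)}$ there. From (1) and the definition of a thread we obtain:

**(T)** Suppose that the structures or worlds along a run realise typings as in Lemma 10. Then $\overline{\bigcirc\psi}$ and $\overline{\psi\,\mathcal U\chi}$ obey along this run the truth clauses of $\bigcirc$ and $\mathcal U$ with respect to $\overline\psi$ and $\overline\chi$.

**Lemma 11.** *If $a=\omega$, there is a countable $\mathrm{S5}_m$ structure $\mathcal N$ with constant domain $D$ such that:*

*(i) a $\sigma$-atom $s$ is a state iff $\overline s$ holds at some world;*

*(ii) every world realises an $\alpha$-typing, where $\alpha$ is the consistent candidate whose translation holds there.*

**Proof.** Let $\eta$ be the conjunction of the negations of the inconsistent atoms of all sorts. For a state $s$, the set $\{\overline s\}\cup\{E^n\overline\eta:n\in\mathbb N\}$ is consistent in quantified $\mathrm{S5}_m$. Otherwise, substituting the original formulas for the surrogates would refute $s$ in our system. This substitution stays within $\mathcal L_m(\omega,b)$.

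Take a countable model by Fact B, and keep only the worlds reachable from the designated one. Replace each individual by countably infinitely many indistinguishable copies, and let distinct constants of $\phi$ denote distinct copies. This preserves truth, since there is no equality. Identify the domain with $D$, respecting these constants. Finally, take the disjoint union of the sets of worlds over all states $s$. $\square$

### 5.1 The Fragment $\mathcal L_m(\omega,1)$

**Proof of Theorem 2(1).** We alternately attach runs and copies of $\mathcal N$. This follows the cactus construction that Kontchakov et al. (2026) use for one-variable logics and credit to Goranko and Passy.

By Lemma 8, every consistent candidate belongs to the first state of an acceptable path. Start with one run carrying such a path for $\alpha_0$ and typings from Lemma 10. Call all its points active. Repeat the following step in $\omega$ rounds.

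Let $z=(r,n)$ be an active point not yet identified with a world. Take a new copy of $\mathcal N$. Permute its domain, fixing the constants, so that some world $w$ realises the typing at $z$. Identify $w$ with $z$.

For every other world $w'$ of the copy, create a run $r'$ and identify $w'$ with $(r',n)$. From time $n$ on, the points of $r'$ are active. They carry an acceptable path for the candidate of $w'$, with typings from Lemma 10 that start with the typing realised at $w'$. Earlier points of $r'$ are inactive.

In the limit every active point is a world of exactly one copy. It inherits its interpretation and its relations $\sim_i$ from that copy. Inactive points are related only to themselves and are interpreted arbitrarily. The resulting model is synchronous.

We claim that, under every assignment, a subformula $\psi$ of $\phi$ holds at an active point iff $\overline\psi$ holds at that point in its copy. The proof is by induction on $\psi$. The classical cases are immediate. The epistemic case holds because each copy is closed under every $\sim_i$. The temporal cases follow from (T). So $\phi$ holds at the start of the first run. $\square$

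### 5.2 The Fragment $\mathcal L_m(0,1)$

**Proof of Theorem 2(2).** Take the frame of a quasimodel for $\alpha_0$, and choose typings along each path by Lemma 10.

For an active point $z$, the sentence $\overline{\alpha(s(z))}$ is classically consistent, so it has a countable model. Copying and renaming individuals gives a structure $I(z)$ on $D$ that realises the typing at $z$. Interpret inactive points arbitrarily.

We show by induction that, under every assignment, a subformula $\psi$ of $\phi$ holds at an active point $z$ iff $\overline\psi$ holds in $I(z)$, provided that its depth is at most the level of $z$. The classical cases are immediate, and the temporal ones follow from (T).

Consider a sentence $K_j\psi$ at a point $z$ of sort $\sigma$ and level $k\ge1$. All points $z'\sim_jz$ have level at least $k-1$, so the induction hypothesis applies to them. The surrogate of $K_j\psi$ holds in $I(z)$ iff $\vdash s(z)\to K_j\psi$. By Lemma 3(ii), this depends only on the $j$-view.

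If the surrogate holds, every $z'\sim_jz$ therefore satisfies $\vdash s(z')\to K_j\psi$, and hence $\vdash s(z')\to\psi$. So $\psi$ holds at $z'$. If it fails, Lemma 3(ii) and (Q3) give $z'\sim_jz$ with $\vdash s(z')\to\neg\psi$. So $\psi$ fails at $z'$.

Thus $\phi$ holds at the root at time 0. The model has the properties $X$ by Lemma 9. $\square$

### 5.3 The Fragment $\mathcal L_m(\omega,0)$

**Proof of Theorem 2(3).** Take the frame of a quasimodel for $\alpha_0$. We construct a map $f$ from active points to worlds of $\mathcal N$ such that:

(a) $f(z)$ satisfies $\overline{s(z)}$;

(b) if $z$ has sort $\sigma$ and $\sigma j$ is defined, then $f$ maps the $\sim_j$-class of $z$ onto the $\sim_j$-class of $f(z)$.

Say that a node of sort $(k,i)$, and each of its points, is *at home* in its $i$-cluster. Consider a $j$-cluster whose common value $\sigma_\nu j$ is $(l,j)$. All its nodes except the one nearest the root are $j$-children, so they are at home in it. If the remaining node is not at home, its level is $l+1$.

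We treat these clusters in order of decreasing $l$, defining $f$ at each point in its home cluster. Let $C$ be a $\sim_j$-class of active points in the current cluster, with $j$-view $v$.

The class $C$ has at most one point that is not at home. Indeed, under *sync* a class meets each run at most once, and for $m=1$ every node is at home. If such a point exists, its image is already defined, and we call it $w$. Otherwise let $w$ be any world satisfying $\overline v$.

Let $W$ be the $\sim_j$-class of $w$. By Lemmas 3(i) and 11, the $(l,j)$-atoms whose translations hold somewhere in $W$ are exactly the $(l,j)$-states with view $v$. Every home point of $C$ carries one of these states. By (Q3), each of them is carried by infinitely many home points of $C$. Since $W$ is countable, we can map the home points of $C$ onto $W$ so that (a) holds. This also secures (b) for $C$.

Give each active point $z$ the interpretation at $f(z)$, and interpret inactive points arbitrarily. Let $\psi$ be a subformula of $\phi$ whose depth is at most the level of $z$. By induction, under every assignment, $\psi$ holds at $z$ iff $\overline\psi$ holds at $f(z)$. The epistemic case follows from (b), since related points differ in level by at most one. For the temporal cases, $b=0$ implies that each state has a single type, so (T) applies by (a) and (Q4). Hence $\phi$ holds at the root at time 0, and Lemma 9 applies. $\square$

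Together with Lemmas 1 and 2, this proves Theorem 2.

## 6. The Non-Axiomatisable Fragments

A *tiling problem* consists of a finite set of tiles, relations $H,V$ on it, and a tile $t_0$. A *solution* is a map $\pi$ from $\mathbb N^2$ to tiles such that:

- $(\pi(k,h),\pi(k+1,h))\in H$ and $(\pi(k,h),\pi(k,h+1))\in V$ for all $k,h$;
- $\pi(0,h)=t_0$ for infinitely many $h$.

Solvability is $\Sigma^1_1$-complete (Harel, 1985). In this section $t,t'$ range over tiles.

Following Hodkinson et al. (2000), we represent columns by individuals and let rows succeed one another in time. They link adjacent columns by a rigid binary relation. We instead let each run hold a pair of adjacent columns in two unary predicates $A$ and $B$.

We first need to control when a local state changes. For propositional letters $q_i$ and $\mathit{first}_i$, put
$$\mathit{last}_i=(q_i\leftrightarrow\bigcirc\neg q_i),$$
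$$\mathit{block}_i=(K_iq_i\vee K_i\neg q_i)\wedge\bar K_i\mathit{last}_i\wedge\bar K_i\mathit{first}_i\wedge K_iG(\bigcirc\mathit{first}_i\to\mathit{last}_i).$$

**Lemma 12.** *In a model with pr or nl, suppose that $\mathit{block}_i$ holds at $z$ and at $z^+$. Then $z\sim_iz^+$ iff $\mathit{last}_i$ fails at $z$.*

**Proof.** Let $C$ and $C'$ be the $\sim_i$-classes of $z$ and $z^+$. The letter $q_i$ is constant on each of them. So if $\mathit{last}_i$ holds at $z$, then $C\ne C'$.

Suppose that $\mathit{last}_i$ fails at $z$ and yet $C\ne C'$. Then $q_i$ is constant on $C\cup C'$.

Under *nl*, choose a point of $C$ satisfying $\mathit{last}_i$. By (S), its successor lies in $C\cup C'$, a contradiction.

Under *pr*, choose a point of $C'$ satisfying $\mathit{first}_i$. By (S), it ends a segment with $i$-trace $C,C'$. The final conjunct of $\mathit{block}_i$ at $z$ makes $\mathit{last}_i$ true at the penultimate point of this segment. This is again a contradiction. $\square$

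For each tile take a unary predicate $P_t$, and define the sentences
$$a_t=\exists x(A(x)\wedge K_1P_t(x)),\qquad b_t=\exists x(B(x)\wedge K_1P_t(x)).$$
Let $\theta$ be the conjunction of
$$\mathit{block}_1\wedge F\mathit{last}_1,\tag{3}$$
$$\forall x\bigvee_tK_1P_t(x)\ \wedge\ \forall x\bar K_1A(x)\ \wedge\ \exists xB(x),\tag{4}$$
$$\bigwedge_{(t,t')\notin H}\neg(a_t\wedge b_{t'})\ \wedge\bigwedge_{(t,t')\notin V}\neg(\mathit{last}_1\wedge a_t\wedge\bigcirc a_{t'}).\tag{5}$$
For a sentence $\rho$, put
$$\varphi(\rho)=\exists xA(x)\ \wedge\ GF\forall x(A(x)\to K_1P_{t_0}(x))\ \wedge\ K_1G(\theta\wedge\rho).$$

The role of $\rho$ is to keep $A$ and $B$ unchanged along runs. We use two versions:
$$\rho_1=\forall x\big((A(x)\leftrightarrow\bigcirc A(x))\wedge(B(x)\leftrightarrow\bigcirc B(x))\big),$$
$$\rho_2=\mathit{block}_2\wedge\bigvee_{i=1,2}(\neg\mathit{last}_i\wedge\kappa_i\wedge\bigcirc\kappa_i).$$
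Here $A_i,B_i$ are new unary predicates, and
$$\kappa_i=\forall x\big((A(x)\leftrightarrow K_iA_i(x))\wedge(B(x)\leftrightarrow K_iB_i(x))\big).$$
The second version stores $A$ and $B$ in the knowledge of an agent whose local state is about to stay the same. Note that $\varphi(\rho_1)\in\mathcal L_1(1,1)$ and $\varphi(\rho_2)\in\mathcal L_2(1,0)$.

**Lemma 13.** *If $\varphi(\rho_1)$ or $\varphi(\rho_2)$ is satisfiable in a model with pr or nl, then the tiling problem has a solution.*

**Proof.** Let $\varphi(\rho)$ hold at $z_0$. Let $Z$ consist of the points at or after a point $\sim_1$-related to $z_0$. Then $\theta\wedge\rho$ holds throughout $Z$.

For $z\in Z$, each of $A$ and $B$ has the same extension at $z$ and at $z^+$. For $\rho_1$ this is explicit. For $\rho_2$, Lemma 12 gives an agent $i$ such that $z\sim_iz^+$ and $\kappa_i$ holds at both points. The formulas $K_iA_i(x)$ and $K_iB_i(x)$ have the same extensions at related points, so the assertion follows.

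By Lemma 12, the $\sim_1$-class changes within $Z$ exactly after the points satisfying $\mathit{last}_1$. By (3), the segment starting at $z_0$ thus has an infinite 1-trace $C_0,C_1,\dots$. For $e\in D$, use (4) to choose a tile $\lambda(e,h)=t$ such that $K_1P_t(e)$ holds on $C_h$. Choose $t_0$ whenever possible.

For every $e$ and $h$, some segment in $Z$ has 1-trace $C_0,\dots,C_h$ and satisfies $A(e)$ throughout. Under *nl*, take a point of $C_0$ satisfying $A(e)$ by (4), and apply (S) forwards. Under *pr*, take such a point in $C_h$ and apply (S) backwards. In both cases the segment starts in $C_0$, so it lies in $Z$ and $A$ is constant along it.

By (4), some $e'$ satisfies $B$ throughout this segment. Now (5) gives
$$(\lambda(e,l),\lambda(e',l))\in H\quad(l\le h),\qquad(\lambda(e,l),\lambda(e,l+1))\in V\quad(l<h).$$

Choose $e_0$ satisfying $A$ at $z_0$. The second conjunct of $\varphi(\rho)$ implies that $\lambda(e_0,h)=t_0$ for infinitely many $h$. For each $h$, iterate the passage from $e$ to $e'$, starting with $e_0$. This tiles $\mathbb N\times\{0,\dots,h\}$ with first column $\lambda(e_0,\cdot)$. There are finitely many tiles, so compactness gives a tiling of $\mathbb N^2$ with this same first column. It is a solution. $\square$

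**Lemma 14.** *Suppose that the tiling problem has a solution $\pi$. Then $\varphi(\rho_1)$ has a model with pr, nl, sync and uis. For $m\ge2$, $\varphi(\rho_2)$ has a model with pr and nl.*

**Proof.** Both models have domain $\mathbb N$ and runs $r_0,r_1,\dots$, with $A=\{k\}$ and $B=\{k+1\}$ throughout $r_k$. The *row* of $(r_k,n)$ is $n$ in the first model and $\lfloor n/2\rfloor$ in the second.

Let $\sim_1$ relate the points of equal row. In row $h$, let $P_t=\{k:\pi(k,h)=t\}$, and let $q_1$ hold iff $h$ is even. Let $\mathit{first}_1$ hold at the first point of each row on each run. Agent 1 satisfies *pr* and *nl*, and $\theta$ holds everywhere. The first two conjuncts of $\varphi(\rho)$ hold at $(r_0,0)$.

In the first model, give every agent the relation $\sim_1$. All four properties hold, and so does $\rho_1$.

For the second model, choose $g:\mathbb N\to\mathbb N$ taking every value infinitely often. Cut $r_k$ between times $2h$ and $2h+1$ whenever $g(h)=k$. The resulting finite intervals are the $\sim_2$-classes. Let $q_2$ alternate between successive intervals, and let $\mathit{first}_2$ mark their first points. Then $\mathit{block}_2$ holds everywhere. Since each class is an interval of one run, agent 2 satisfies *pr* and *nl*. Give any further agents the identity relation.

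Put $A_2=A$ and $B_2=B$, so that $\kappa_2$ holds everywhere. In row $h$, put $A_1=\{g(h)\}$ and $B_1=\{g(h)+1\}$. Where $\mathit{last}_2$ fails, the disjunct $i=2$ of $\rho_2$ holds. Every other point has the form $(r_{g(h)},2h)$. There $\mathit{last}_1$ fails, and $\kappa_1$ holds both at the point and at its successor. So $\rho_2$ holds everywhere. $\square$

**Proof of Theorem 3.** For the upper bound, view a Kripke model as a structure with sorts for runs, times and individuals. Take a countable elementary substructure containing all times. It preserves truth and the properties $X$. Satisfiability thus amounts to the existence of a countable model together with its satisfaction relation, which is a $\Sigma^1_1$ condition.

In case 2, Lemmas 1, 13 and 14 show that $\neg\varphi(\rho_1)$ is valid iff the tiling problem has no solution.

In case 3, $X$ is one of $\{pr\}$, $\{nl\}$, $\{pr,nl\}$ and $\{pr,uis\}$. The same lemmas apply to $\neg\varphi(\rho_2)$.

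For case 1 we recall the reduction of Hodkinson et al. (2000). Conjoin $\forall x\exists yS(x,y)$ and $\exists x\,GFP_{t_0}(x)$ with
$$G\forall x\forall y\Big((S(x,y)\to\bigcirc S(x,y))\wedge\bigvee_tP_t(x)\wedge\!\!\bigwedge_{(t,t')\notin H}\!\!\neg(S(x,y)\wedge P_t(x)\wedge P_{t'}(y))\wedge\!\!\bigwedge_{(t,t')\notin V}\!\!\neg(P_t(x)\wedge\bigcirc P_{t'}(x))\Big).$$
In a model, an infinite $S$-chain starting at a witness of $GFP_{t_0}(x)$ yields a solution. Conversely, a solution yields a model with one run and identity relations, which has all four properties. $\square$

**Corollary 1.** *Let $X$ contain pr or nl. No recursively enumerable calculus that is sound for $\mathcal{QIS}_m^{pr,nl,sync,uis}$ proves all monodic validities of $\mathcal{QIS}^X_m$.*

**Proof.** By Lemmas 1, 13 and 14, such a calculus would prove $\neg\varphi(\rho_1)$ exactly for the unsolvable tiling problems. $\square$

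In particular, all rows but the first of Theorem 2 of Belardinelli and Lomuscio (2012) fail. Their argument passes through structures with a separate indistinguishability relation for each individual. The conversion to ordinary models, in their Lemma 2, changes the interpretation one formula at a time and does not establish that the other formulas keep their truth values.

## 7. Conclusions and Further Work

For every regular class, we have determined which bounds on the free variables under epistemic and temporal operators permit a recursive axiomatisation. Without interaction, only the temporal operators need a restriction. With perfect recall or no learning, one of the two kinds of operator must be confined to sentences. For several asynchronous agents it must be the epistemic kind, because the agents can take turns carrying information about individuals through time.

Among the excluded classes, only $\mathcal{QIS}_1^{nl,uis}$ is not already known to be non-axiomatisable at the propositional level. Cases 1 and 2 of Theorem 3 apply to it, but we have not axiomatised its remaining fragments. Its logic differs from that of $\mathcal{QIS}_1^{nl,pr}$. To see this, take one run on which the agent alternates between two local states, with $p$ false only at time 0. At time 1 it refutes $K_1Gp\to\bigcirc K_1p$, which is valid under perfect recall.

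Our lower bounds carry over to languages with common knowledge, but our completeness theorems do not address that operator. It also remains to find the decidable subfragments of the logics axiomatised here.
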